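\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sV}{\mathcal{V}}
\DeclareMathOperator{\al}{al}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
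\DeclareMathOperator{\im}{Im}

\subjclass[2020]{62R01, 62H25, 60E10, 14N07}
\keywords{factor analysis model, higher-order cumulants, border rank, entire functions}
\title[Lower Bounds on the Number of Factors]{Lower Bounds on the Number of Factors in Higher Order Factor Analysis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$th-order factor analysis model records the cumulant tensors, up to order $k$, of linear combinations of $m$ independent factors with independent noise. A dimension count tells when this model satisfies polynomial equations, but not which distributions violate them. We fix a centered random vector $X$ with $\E\exp(c|X|^\alpha)<\infty$ for some $c>0$ and $\alpha>2$, for instance a bounded one, and let the order grow. We prove that $X$ is distributed as a linear combination of at most countably many independent real factors, or else the number of factors needed to satisfy the equations grows at least linearly in $k$. Moreover, $X$ follows a model with $m$ factors as soon as each of its cumulant tensors of large order, taken separately, satisfies the equations for $m$ factors. Both statements fail for $\alpha=2$, and the linear rate is optimal. For finitely supported distributions on $\Z^p$ we determine the exact order of growth.
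\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among the coordinates of an observed random vector $X\in\R^p$ by a list of unobserved variables. It postulates that
\begin{equation}\label{eq: model}
X=\Lambda Y+\varepsilon=\sum_{j=1}^m\lambda_jY_j+\varepsilon\,,
\end{equation}
where the $\lambda_j\in\R^p$ are the columns of the loading matrix $\Lambda$, and the factors $Y_j$ and noise variables $\varepsilon_i$ are mutually independent. For Gaussian variables this is a condition on the covariance matrix, whose polynomial consequences are studied in \cite{DSS}. These equations do not characterize the model. A covariance matrix may satisfy all of them and still require a negative noise variance, which is known as a Heywood case.

Non-Gaussian factors also constrain the higher cumulants, and this has been used for estimation \cite{Moo,BR}. Ardiyansyah and Sodomaco \cite{AS} introduced the \emph{$k$th-order factor analysis model}, the set of tuples of cumulant tensors of orders $2,\ldots,k$ that arise from \eqref{eq: model}. For $p\ge m+1$ they studied its dimension and gave conditions for its codimension to be positive. Positive codimension means that $m$ factors do not fit a generic tuple of tensors. It says nothing about the cumulants of a given distribution. The same issue arises for the tests of Schkoda and Drton \cite{SD}, which are built from rank constraints on cumulants. They ask whether such constraints are sufficient, since the power of the tests depends on this. They prove a sufficiency result for cumulants of orders two and three, for noiseless mixtures with an invertible mixing matrix \cite[Section 3.3]{SD}.

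We determine how much the equations detect when the distribution is fixed and the order tends to infinity. Let $m_k(X)$ be the least $m$ for which the cumulants of $X$ satisfy all the equations of the $k$th-order model with $m$ factors. Let $b_r(X)$ be the least $m$ for which they satisfy the equations involving the $r$th cumulant tensor alone. The second condition is weak: it allows complex parameters, limits of decompositions, and a different loading matrix for every $r$.

Assume that $\E\exp(c|X|^\alpha)<\infty$ for some $c>0$ and $\alpha>2$. Theorem \ref{thm: gap} says that $X$ has a representation \eqref{eq: model} with
\[
m=\limsup_{r\to\infty}b_r(X)\in\{0,1,\ldots,\infty\}
\]
independent real factors, or else $b_r(X)$ grows at least linearly along a set of orders with bounded gaps. In particular, for such tails the equations of the single orders characterize the distributions with $m$ factors (Corollary \ref{cor: characterization}). Neither inequalities nor relations between different orders are needed, so there is no Heywood case that persists at all orders. For finitely supported distributions on $\Z^p$, Theorem \ref{thm: lattice} shows that $m_k(X)$ is bounded or has exact order $k^{d-1}$, where $d$ is read off from the irreducible factors of the probability generating function. Theorem \ref{thm: sharpness} shows that $\alpha>2$ cannot be relaxed to $\alpha=2$, and that infinite sums of factors cannot be left out. All these results are asymptotic in the order, with constants that depend on $X$.

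The closest classical result is the theorem of Marcinkiewicz \cite{Mar}: a distribution whose cumulants of large order vanish is Gaussian. Corollary \ref{cor: characterization} is an analogue in which vanishing is replaced by bounded rank. The uniqueness theorems for linear structures \cite[Chapter 10]{KLR} assume a representation \eqref{eq: model}, whereas we have to produce one. On the algebraic side, our lower bounds use the method of partial derivatives, which goes back to Sylvester, see \cite{NW}. Exact computations with this method are known for special sequences of forms, such as powers of a quadric \cite{Rez} and complete symmetric polynomials \cite{GL}. We replace them by a local estimate that needs only the modulus of the form up to a constant factor. The principle that high cumulants are governed by the nearest singularities of the cumulant generating function is Darboux's, see \cite{Fli} for its use in one variable. Product expansions of entire functions that vanish on hyperplanes appear in \cite{MS,Pap}, and the study of independent summands through entire functions is the subject of \cite{LO}. Our step is to show that the factors of the product come from probability distributions.

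Section \ref{sec: prelim} defines $m_k(X)$ and $b_r(X)$ and collects the standard tools. Section \ref{sec: main} proves the three theorems and ends with an example on factors of higher dimension.

\section{Preliminaries on higher order factor analysis models and their equations}\label{sec: prelim}

\begin{notation}
Throughout, $p\ge2$ and $X\in\R^p$ is a centered random vector with finite moments of all orders. For $a,u\in\CC^p$ we write $a\cdot u=\sum_ia_iu_i$. The Hermitian norm is $|u|$, the open ball of radius $R$ about the origin is $B_R$, and $e_1,\ldots,e_p$ are the coordinate vectors. We identify a tensor $\sT\in\Sym^r(\CC^p)$ with the form $\sT(u)=\sum t_{j_1\cdots j_r}u_{j_1}\cdots u_{j_r}$. The cumulant tensor $\sC_X^{(r)}$ is then the form whose value at $u\in\R^p$ is the $r$th cumulant of $u\cdot X$. A set of positive integers has \emph{bounded gaps} if, for some $N$, it meets every block of $N$ consecutive positive integers. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $r$ or $k$.
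\end{notation}

\begin{definition}
We say that $X$ \emph{follows a factor model with $m$ factors}, $0\le m\le\infty$, if it has the distribution of the right-hand side of \eqref{eq: model}. Here the $Y_j$ and $\varepsilon_i$ are real, centered and mutually independent, have all moments, and may be zero. For $m=\infty$ the series is required to converge in mean square.
\end{definition}

For finite $m$, the cumulant tensors of \eqref{eq: model} are
\begin{equation}\label{eq: parametrization}
\sT^{(r)}(u)=\sum_{j=1}^m\delta_j^{(r)}(\lambda_j\cdot u)^r+\sum_{i=1}^p\epsilon_i^{(r)}u_i^r\,,
\end{equation}
where $\delta_j^{(r)}$ and $\epsilon_i^{(r)}$ are the $r$th cumulants of $Y_j$ and $\varepsilon_i$. The $k$th-order cumulant factor analysis model $\sC_{p,m}^{(\le k)}$ of \cite{AS} is the set of the tuples $(\sT^{(2)},\ldots,\sT^{(k)})$ obtained from factors and noise with $k$ finite moments.

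\begin{definition}\label{def: numbers}
Let $m_k(X)$ be the least $m\ge0$ such that $(\sC_X^{(2)},\ldots,\sC_X^{(k)})$ lies in the complex Zariski closure of $\sC_{p,m}^{(\le k)}$. Let $\sV_{p,m}^{(r)}\subset\Sym^r(\CC^p)$ be the Zariski closure of the set of forms \eqref{eq: parametrization} with complex parameters, and let $b_r(X)$ be the least $m\ge0$ such that $\sC_X^{(r)}\in\sV_{p,m}^{(r)}$.
\end{definition}

The sequence $m_k(X)$ is nondecreasing, and $b_r(X)\le m_k(X)$ for $2\le r\le k$. Moments and cumulants are related by a polynomial automorphism, so the moment model of \cite{AS} gives the same number $m_k(X)$.

\begin{remark}
The dimension count in \cite{AS} is carried out for lower triangular $\Lambda$. For $k\ge3$ and $m\ge2$ this is in general a restriction, because a rotation of independent non-Gaussian factors need not have independent coordinates. We allow every $\Lambda$ and do not use the dimension formula. Our lower bounds hold a fortiori for the triangular submodel.
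\end{remark}

The \emph{apolar length} $\al(\sT)$ of a form is the dimension of the span of $\sT$ and its partial derivatives of all orders. It is subadditive. By Taylor's formula this span contains all translates of $\sT$, so every matrix $(\sT(x_i+y_j))_{i,j}$ has rank at most $\al(\sT)$.

\begin{proposition}\label{prop: algebra}
\leavevmode
\begin{itemize}
\item[$(a)$] The Zariski closure of $\sC_{p,m}^{(\le k)}$ contains all tuples \eqref{eq: parametrization} with complex parameters.
\item[$(b)$] Let $L_1,\ldots,L_q\subset\CC^p$ be subspaces of dimensions $d_i\ge1$. If $\sC_X^{(r)}\in\sum_i\Sym^r(L_i)$ for $2\le r\le k$, then $m_k(X)\le\sum_i\binom{k+d_i-1}{d_i-1}$. In particular $m_k(X)\le\binom{k+p-1}{p-1}$ for every $X$.
\item[$(c)$] We have $\al(\sC_X^{(r)})\le(b_r(X)+p)(r+1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Varying the weights of a centered distribution with $k+1$ fixed atoms, we obtain an open subset of $\R^{k-1}$ of cumulant sequences. So the admissible parameters are Zariski dense among the complex ones, which gives $(a)$. For $(b)$, choose $\binom{k+d_i-1}{d_i-1}$ vectors of $L_i$ whose $k$th powers span $\Sym^k(L_i)$. By differentiation, their $r$th powers span $\Sym^r(L_i)$ for all $r\le k$, and $(a)$ applies. For $(c)$, a power of a linear form has apolar length at most $r+1$, and an upper bound on the apolar length is a Zariski closed condition.
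\end{proof}

\begin{definition}
The vector $X$ \emph{has tails of order $\alpha$} if $\E\exp(c|X|^\alpha)<\infty$ for some $c>0$.
\end{definition}

Bounded vectors have tails of every order, and Gaussian vectors have tails of order $2$. If $\alpha>1$, then by Young's inequality the moment generating function $M_X(u)=\E\,e^{u\cdot X}$ is an entire function $F$ on $\CC^p$ with
\begin{equation}\label{eq: growth}
F(0)=1\,,\qquad\log|F(u)|\le C(1+|u|^\rho)\,,
\end{equation}
where $\rho=\alpha/(\alpha-1)$. Note that $\alpha>2$ means $1<\rho<2$. For any entire $F$ with $F(0)=1$, define forms $P_r^F$ of degree $r$ by the expansion $\log F=-\sum_{r\ge1}P_r^F/r$ at the origin. Then
\[
\sC_X^{(r)}=-(r-1)!\,P_r^{M_X}\,.
\]
Jensen's formula and Hadamard's factorization theorem \cite{Lev}, applied to $t\mapsto F(tu)$, give the following. Zeros are always counted with multiplicity.

\begin{proposition}\label{prop: Hadamard}
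Let $F$ be entire and satisfy \eqref{eq: growth}. For $u\in\CC^p$, the function $t\mapsto F(tu)$ has at most $C(1+R^\rho|u|^\rho)$ zeros with $|t|\le R$, and
\[
P_r^F(u)=\sum_{t\,:\,F(tu)=0}t^{-r}\qquad\text{for all integers }r>\rho\,.
\]
\end{proposition}

The zero set of $F$ is a locally finite union of irreducible analytic hypersurfaces, its \emph{components}, and the smooth locus of each component is connected \cite{Chi}. At a point where a hypersurface has a local equation $f=0$ with $df\ne0$, its second fundamental form is the restriction of $\Hess f$ to $\ker df$, up to scale. For a component $V$, let $\gamma(V)$ be the maximal rank of this form. It is attained on a dense open subset of $V$, and $\gamma(V)=0$ exactly when $V$ is an affine hyperplane. We need the classical linearity of the fibers of the Gauss map, see \cite[Section 2]{GH}.

\begin{proposition}\label{prop: Gauss}
Let $z$ be a smooth point of $V$ at which the second fundamental form has rank $\gamma(V)$. Then $V$ contains a neighborhood of $z$ in an affine subspace of dimension $p-1-\gamma(V)$.
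\end{proposition}

\section{Main results}\label{sec: main}

We begin with the lower bound for general light-tailed vectors in Theorem \ref{thm: gap}. We then find the exact rate for lattice distributions in Theorem \ref{thm: lattice}, and test the hypotheses in Theorem \ref{thm: sharpness}.

\begin{theorem}\label{thm: gap}
Assume that $X$ has tails of order $\alpha>2$. Then at least one of the following holds.
\begin{itemize}
\item[$(i)$] $X$ follows a factor model with $m$ factors, where
\[
m=\limsup_{r\to\infty}b_r(X)=\lim_{k\to\infty}m_k(X)\in\{0,1,\ldots,\infty\}\,.
\]
\item[$(ii)$] There is $c>0$ such that $b_r(X)\ge cr$ for all $r$ in a set with bounded gaps, and $m_k(X)\ge ck$ for all large $k$.
\end{itemize}
More precisely, $(i)$ holds if all components of the zero set of $M_X$ are hyperplanes, and $(ii)$ holds otherwise.
\end{theorem}

A bounded sequence $b_r(X)$ rules out $(ii)$, so the theorem has the following consequence.

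\begin{corollary}\label{cor: characterization}
Assume that $X$ has tails of order $\alpha>2$, and let $m$ be finite. Then $X$ follows a factor model with $m$ factors if and only if $\sC_X^{(r)}\in\sV_{p,m}^{(r)}$ for all sufficiently large $r$.
\end{corollary}

The proof of Theorem \ref{thm: gap} needs three propositions. The first two turn curvature of the zero set into a lower bound on the apolar length.

\begin{proposition}\label{prop: local}
Let $w$ be holomorphic without zeros on a neighborhood $U$ of $u_0\in\CC^p$, and suppose that $\Hess\log w$ has rank $n\ge1$ at $u_0$. Let $0<A\le B$. There is $c>0$ such that every form $\sT$ of any degree $r\ge1$ with
\[
A\,|w|^r\le|\sT|\le B\,|w|^r\quad\text{on }U
\]
satisfies $\al(\sT)\ge c\,r^n$.
\end{proposition}

\begin{proof}
Regard $\CC^p$ as a real Euclidean space with inner product $\langle\,,\rangle$, and put $\varphi(s)=\log|w(u_0+s)|$. The real Hessian of $\varphi$ at $0$ is the real part of a complex quadratic form of rank $n$, so it has rank $2n$. Restrict $\varphi$ to a real subspace $W\cong\R^{2n}$ on which this Hessian is nondegenerate. Choose $\eta>0$ such that the closed ball of radius $3\eta$ about $u_0$ lies in $U$, and let $L>0$ bound the operator norm of the Hessian of $\varphi$ for $s\in W$, $|s|\le3\eta$.

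By the inverse function theorem there is $0<\eta'\le\eta$ such that, for every $x\in W$ with $|x|<\eta'$, some $s(x)\in W$ with $|s(x)|<\eta$ satisfies
\[
\nabla\varphi(s(x))=\nabla\varphi(0)+2Lx\,.
\]
Set $y(x)=s(x)-x$, $f(x)=L|x|^2+\langle\nabla\varphi(0),x\rangle$, and $g(x)=\varphi(s(x))-f(x)$. For $|x|,|x'|<\eta'$, Taylor's formula at $s(x)$ gives
\begin{align}\label{eq: concavity}
\begin{split}
\varphi(x'+y(x))&\le\varphi(s(x))+\langle\nabla\varphi(0)+2Lx,\,x'-x\rangle+\tfrac L2|x'-x|^2\\
&=f(x')+g(x)-\tfrac L2|x'-x|^2\,,
\end{split}
\end{align}
with equality for $x'=x$. Fix $H>0$ so large that $B\sum_{\nu\in\Z^{2n}\setminus\{0\}}e^{-LH^2|\nu|^2/2}<A$. Let $\Gamma_r$ be the set of points of norm less than $\eta'$ in the lattice $Hr^{-1/2}\Z^{2n}\subset W$, and consider the square matrix
\[
\Bigl(e^{-rf(x')-rg(x)}\,\sT\bigl(u_0+x'+y(x)\bigr)\Bigr)_{x',x\in\Gamma_r}\,.
\]
By \eqref{eq: concavity} its diagonal entries have modulus at least $A$, and its entry with $x'-x=Hr^{-1/2}\nu$ has modulus at most $Be^{-LH^2|\nu|^2/2}$. The matrix is strictly diagonally dominant, hence invertible. Rescaling rows and columns preserves the rank, so $\al(\sT)\ge|\Gamma_r|\ge c\,r^n$.
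\end{proof}

\begin{proposition}\label{prop: curved}
Let $F$ be entire and satisfy \eqref{eq: growth} for some $\rho$. Suppose that $F$ has a zero in $B_R$, and that $\gamma(V)\ge h$ for every component $V$ of its zero set that meets $B_R$. Then $\al(P_r^F)\ge c\,r^{h+1}$ for all $r$ in a set with bounded gaps.
\end{proposition}

\begin{proof}
Let $z_0\in B_R$ be a zero of $F$. Choose $\tau>1$ and a small ball $U_0$ about $z_0$ such that $\tau|u|<R$ and $F(tu)\ne0$ for $u\in U_0$ and $|t|=\tau$. The number of zeros of $t\mapsto F(tu)$ in $|t|<\tau$ is positive and constant on $U_0$. Near a point of $U_0$ where the number of distinct zeros in this disc is maximal, these zeros are holomorphic functions $1/w_1(u),\ldots,1/w_l(u)$ with constant multiplicities $\mu_1,\ldots,\mu_l$.

For each pair $i,j$, either $w_i/w_j$ is a constant of modulus one, or $|w_i|\ne|w_j|$ on a dense open set. After renumbering, there are therefore a ball $U\subset U_0$, an integer $N\ge1$ and $\theta<1$ such that, with $w=w_1$, we have on $U$
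\[
w_i=\zeta_iw\quad(i\le N)\,,\qquad|w_i|\le\theta|w|\quad(i>N)\,,\qquad\tau^{-1}\le\theta|w|\,,
\]
where the $\zeta_i$ are distinct constants of modulus one. By the zero count in Proposition \ref{prop: Hadamard}, the zeros with $|t|\ge\tau$ contribute $O(\tau^{-r})$ to $P_r^F(u)$, uniformly on $U$. Hence
\[
P_r^F=\bigl(\sigma_r+O(\theta^r)\bigr)w^r\quad\text{on }U\,,\qquad\sigma_r=\sum_{i=1}^N\mu_i\zeta_i^r\,.
\]
The vector $(\sigma_r,\ldots,\sigma_{r+N-1})$ is the image of $(\mu_i\zeta_i^r)_i$ under a fixed invertible Vandermonde matrix, so its norm is bounded below. Thus there are $A,B>0$ such that $A|w|^r\le|P_r^F|\le B|w|^r$ on $U$ for all $r$ in a set with bounded gaps.

By Proposition \ref{prop: local}, it remains to find $u_0\in U$ where $\Hess\log w$ has rank at least $h+1$. By construction $w(su)=s\,w(u)$ for $s$ near $1$. Shrink $U$ and extend $w$ by homogeneity. The points $u/w(u)$, $u\in U$, form a connected smooth hypersurface with equation $w=1$. It lies in $B_R$ and in the zero set of $F$, hence in a component $V$ with $\gamma(V)\ge h$. Choose $u_0$ such that the second fundamental form at $z=u_0/w(u_0)$ has rank $\gamma(V)$. At $z$ we have
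\[
\Hess\log w=\Hess w-dw\otimes dw\,,
\]
and Euler's identity gives $dw(z)=1$ and $(\Hess w)z=0$. With respect to $\CC z\oplus\ker dw$, the form $\Hess\log w$ is therefore block diagonal, and its blocks are $-1$ and the second fundamental form. Its rank is $\gamma(V)+1$ at $z$, and by homogeneity also at $u_0$.
\end{proof}

The third proposition says that few zeros of a moment generating function lie near the real axis.

\begin{proposition}\label{prop: zeros}
Let $M$ be the moment generating function of a centered real random variable with tails of order $\alpha>2$. Then
\[
\sum_{z\,:\,M(z)=0}\frac1{|z|\,|\im z|}<\infty\,.
\]
\end{proposition}

\begin{proof}
The function $M$ has no real zeros, and $K=\log M$ is convex and nonnegative on $\R$. By convexity and \eqref{eq: growth}, $|K'|\le CR^{\rho-1}$ on $[-6R,6R]$ for $R\ge1$. Let $0<\eta\le R$, and for $x\in\R$ let $N(x)$ be the number of zeros within distance $2\eta$ of $x$. Jensen's formula on the circle of radius $4\eta$ about $x$, the inequality $|M(z)|\le M(\re z)$, and convexity give
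\begin{align*}
N(x)\log2&\le\frac1{2\pi}\int_0^{2\pi}K(x+4\eta\cos\theta)\,d\theta-K(x)\\
&\le\frac{K(x+4\eta)+K(x-4\eta)-2K(x)}2\le2\eta\int_{x-4\eta}^{x+4\eta}K''\,.
\end{align*}
Therefore $\int_{-2R}^{2R}N\le C\eta^2\int_{-6R}^{6R}K''\le C\eta^2R^{\rho-1}$. A zero with $|z|\le R$ and $|\im z|\le\eta$ is counted by $N(x)$ whenever $|x-\re z|\le\eta$. So there are at most $C\eta R^{\rho-1}$ such zeros, with $C$ independent of $\eta$ and $R$.

List the zeros with $|z|\le R$ by increasing $|\im z|$. There are at most $CR^\rho$ of them, and the $i$th satisfies $|\im z|^{-1}\le CR^{\rho-1}/i$. Thus the zeros with $R/2<|z|\le R$ contribute at most $CR^{\rho-2}\log(2R)$ to the sum in the statement. Since $\rho<2$, these bounds are summable over $R=2,4,8,\ldots$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: gap}]
Write $M=M_X$, $P_r=P_r^M$, and $b_r=b_r(X)$, and let $Z$ be the zero set of $M$.

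\smallskip\noindent{\bf Claim 1.} If some component of $Z$ is not a hyperplane, then $(ii)$ holds.

Choose $R$ such that $B_R$ meets this component. Only finitely many hyperplane components meet $B_R$. List them as $\{a_n\cdot u=1\}$, $1\le n\le n_0$, each repeated according to the order of vanishing of $M$. The function $F=M/\prod_n(1-a_n\cdot u)$ is entire, and it satisfies \eqref{eq: growth} by the maximum principle. Proposition \ref{prop: curved} applies to $F$ with $h=1$. Since $P_r^F=P_r-\sum_n(a_n\cdot u)^r$, Proposition \ref{prop: algebra}$(c)$ yields
\[
c\,r^2\le\al(P_r^F)\le(b_r+p+n_0)(r+1)
\]
on a set with bounded gaps. After discarding finitely many $r$ and decreasing $c$, we get $b_r\ge cr$ on this set. The bound for $m_k(X)$ follows from $m_k(X)\ge\max_{r\le k}b_r$. This proves Claim 1.

\smallskip
From now on, $Z$ is a finite or countable union of hyperplanes $\{a_n\cdot u=1\}$, possibly empty, again listed with multiplicity. Near any point, $M$ is a nonvanishing function times the product of those $1-a_n\cdot u$ that vanish at the point. This determines the zeros of $M$ on each line, with their multiplicities. Proposition \ref{prop: Hadamard}, whose zero count we apply to the coordinate axes, gives
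\begin{equation}\label{eq: power sums}
\sum_n|a_n|^r<\infty\quad\text{and}\quad P_r(u)=\sum_n(a_n\cdot u)^r\qquad\text{for }r>\rho\,.
\end{equation}
As $M>0$ on $\R^p$, the equations $\re a_n\cdot u=1$, $\im a_n\cdot u=0$ have no real solution. So $\re a_n$ and $\im a_n$ are linearly dependent, and $a_n$ is not real. We can therefore write
\[
a_n=\lambda_{j(n)}/z_n\,,\qquad z_n\in\CC\setminus\R\,,
\]
where the $\lambda_j\in\R^p$ are pairwise nonproportional unit vectors and each $j$ occurs as some $j(n)$. Let $J$ be the set of those $j$ for which $\lambda_j$ is not on a coordinate axis, and let $m=|J|$.

\smallskip\noindent{\bf Claim 2.} We have $\limsup_rb_r=m$.

Put $s_j(r)=\sum_{j(n)=j}z_n^{-r}$. By \eqref{eq: power sums}, $P_r=\sum_js_j(r)(\lambda_j\cdot u)^r$, so $b_r\le m$ for $r>\rho$. For the converse, let $\beta_j=\max_{j(n)=j}|a_n|$. Fix $\tau>0$ and let $J_\tau=\{j\in J\mid\beta_j\ge\tau\}$. By \eqref{eq: power sums}, this set is finite, and there is $0<\tau_0<\tau$ with $|a_n|\le\tau_0$ whenever $j(n)\in J\setminus J_\tau$. Choose forms $f_i$, $i\in J_\tau$, of a common degree $q$, such that $f_i(\lambda_i)=1$, while $f_i$ vanishes at $e_1,\ldots,e_p$ and at $\lambda_j$ for $j\in J_\tau\setminus\{i\}$. To a form $\sT$ of degree $r>q$ attach the matrix
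\[
\Phi(\sT)=\frac{(r-q)!}{r!}\Bigl(\bigl(f_i(\partial)\sT\bigr)(\lambda_l)\Bigr)_{i,l\in J_\tau}\,.
\]
For $\sT=(a\cdot u)^r$ its entries are $f_i(a)(a\cdot\lambda_l)^{r-q}$. This matrix has rank at most one, and it is zero if $a$ is on a coordinate axis. Hence $\operatorname{rank}\Phi(P_r)\le b_r$, and
\[
\Phi(P_r)_{il}=s_i(r)(\lambda_i\cdot\lambda_l)^{r-q}+O(\tau_0^r)\,.
\]
By Dirichlet's theorem on simultaneous approximation, there is a sequence of orders $r\to\infty$ along which $(z_n/|z_n|)^r\to1$ for the finitely many $n$ with $|a_n|\ge\tau$. Along this sequence, $s_i(r)/\beta_i^r$ tends to a positive integer for each $i\in J_\tau$. Divide row $i$ of $\Phi(P_r)$ by $s_i(r)$. Since $|\lambda_i\cdot\lambda_l|<1$ for $i\ne l$, the result tends to the identity matrix. So $\limsup_rb_r\ge|J_\tau|$, and Claim 2 follows as $\tau\to0$.

\smallskip
We now use that $\rho<2$. Let $E(t)=(1-t)e^t$, and recall that $|E(t)-1|\le|t|^2$ for $|t|\le1$. Equation \eqref{eq: power sums} holds for all $r\ge2$, and $P_1=0$. Comparing the Taylor series of the logarithms, we obtain
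\begin{equation}\label{eq: product}
M(u)=\prod_nE(a_n\cdot u)=\prod_jg_j(\lambda_j\cdot u)\,,\qquad g_j(t)\coloneqq\prod_{j(n)=j}E(t/z_n)\,.
\end{equation}
Each $\lambda_{j(n)}$ has a coordinate of modulus at least $p^{-1/2}$, say the $i$th, and $z_n$ divided by this coordinate is a zero of $M_{X_i}$. Proposition \ref{prop: zeros}, applied to $X_1,\ldots,X_p$, therefore gives
\begin{equation}\label{eq: summable}
\sum_n\frac1{|z_n|\,|\im z_n|}<\infty\,.
\end{equation}
Fix $j$. A real vector space is not a countable union of proper subspaces, so there is $v\in\R^p$ with $\lambda_j\cdot v=0$ and $\omega_n\coloneqq\lambda_{j(n)}\cdot v\ne0$ whenever $j(n)\ne j$. We isolate $g_j$ by moving along $v$ to points that are far from all the other hyperplanes.

\smallskip\noindent{\bf Claim 3.} The function $D(s)=\sum_{j(n)\ne j}|z_n-s\omega_n|^{-2}$ satisfies $\liminf_{s\to+\infty}D(s)=0$.

Write $D=D_1+D_2$, where $D_1(s)$ collects the terms with $|z_n-s\omega_n|\ge|z_n|/2$. These terms are bounded by the summable sequence $4|z_n|^{-2}$, and each tends to zero. So $D_1(s)\to0$. The terms of $D_2(s)$ have $|s\omega_n|>|z_n|/2$. Substituting $x=s\omega_n$ in each of them, we get
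\[
\int_0^\infty D_2(s)\,\frac{ds}s\le\sum_n\frac2{|z_n|}\int_\R\frac{dx}{|z_n-x|^2}=\sum_n\frac{2\pi}{|z_n|\,|\im z_n|}\,,
\]
which is finite by \eqref{eq: summable}. Since $\int_1^\infty ds/s=\infty$, Claim 3 follows.

\smallskip\noindent{\bf Claim 4.} The function $g_j$ is the moment generating function of a centered real random variable $Y_j$.

For $s\in\R$, reweight the law of $X$ by the density $e^{sv\cdot x}/M(sv)$. Under the new law, $\lambda_j\cdot X$ has moment generating function $M(sv+t\lambda_j)/M(sv)$. Let $h_s(t)$ be the moment generating function of its centered version. It is entire of order less than two, with $h_s(0)=1$ and $h_s'(0)=0$. By Hadamard's theorem it equals $\prod E(t/\zeta)$, taken over its zeros $\zeta$. These are the solutions $t$ of $\lambda_{j(n)}\cdot(sv+t\lambda_j)=z_n$, so
\[
h_s(t)=g_j(t)\prod_{j(n)\ne j}E\left(\frac{t\,\lambda_{j(n)}\cdot\lambda_j}{z_n-s\omega_n}\right).
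\]
If $|t|^2D(s)\le1$, the last product differs from $1$ by at most $\exp(|t|^2D(s))-1$. By Claim 3, $h_s\to g_j$ locally uniformly along a sequence of values of $s$. By L\'evy's continuity theorem, $t\mapsto g_j(it)$ is the characteristic function of a real random variable $Y_j$. As it is entire, $M_{Y_j}=g_j$, and $\E Y_j=g_j'(0)=0$. This proves Claim 4.

\smallskip
Take the $Y_j$ independent. Their variances $g_j''(0)=-s_j(2)$ are summable, so $\sum_j\lambda_jY_j$ converges in mean square. By \eqref{eq: product}, it has the same characteristic function as $X$. The terms with $j\notin J$ form the noise vector, so $X$ follows a factor model with $m$ factors. In particular $m_k(X)\le m$ for all $k$, and Claim 2 completes the proof of $(i)$.
\end{proof}

\begin{remark}
In Claim 2 we may take $J$ to be the set of all indices and drop the conditions $f_i(e_l)=0$. This gives a version without noise. A vector with tails of order $\alpha>2$ is distributed as a linear mixture of $m$ independent real sources if and only if all its cumulant tensors of large order have complex symmetric border rank at most $m$.
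\end{remark}

\begin{remark}\label{rmk: alpha>1}
Claims 1 and 2 use only $\alpha>1$. Under this assumption, if $b_r(X)$ is bounded, then all cumulant tensors of order $r>\rho$ have the form \eqref{eq: parametrization} with one common real loading matrix. The finitely many orders $r\le\rho$ can be fitted by finitely many further columns, so $m_k(X)$ is bounded as well.
\end{remark}

The growth in Theorem \ref{thm: gap}$(ii)$ can be faster than linear. Recall that the Newton polytope of a Laurent polynomial is the convex hull of its exponents.

\begin{theorem}\label{thm: lattice}
Let $X=X^0-\E X^0$, where $X^0$ is nonconstant and takes finitely many values in $\Z^p$. Let $G_1,\ldots,G_q$ be the irreducible factors, listed with multiplicity, of the probability generating function $\E[y^{X^0}]$ in $\CC[y_1^{\pm1},\ldots,y_p^{\pm1}]$. Let $d$ be the largest dimension of their Newton polytopes.
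\begin{itemize}
\item[$(i)$] If $d=1$, then $X$ follows a factor model with finitely many factors.
\item[$(ii)$] If $d\ge2$, then $b_r(X)\ge c\,r^{d-1}$ for all $r$ in a set with bounded gaps, and
\[
c\,k^{d-1}\le m_k(X)\le C\,k^{d-1}\qquad\text{for all large }k\,.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Normalize $G_i(1,\ldots,1)=1$ and put $F_i(u)=G_i(e^{u_1},\ldots,e^{u_p})$. Then $M_X$ is $\prod_iF_i$ times the exponential of a linear form, so $P_r^{M_X}=\sum_iP_r^{F_i}$ for $r\ge2$. Let $L_i\subset\CC^p$ be the span of the differences of the exponents of $G_i$. Its dimension $d_i$ is that of the Newton polytope. Up to the exponential of a linear form, $F_i$ is a function of the linear forms $a\cdot u$ with $a\in L_i$. Hence $P_r^{F_i}\in\Sym^r(L_i)$ for $r\ge2$, and Proposition \ref{prop: algebra}$(b)$ gives $m_k(X)\le Ck^{d-1}$. For $d=1$, Corollary \ref{cor: characterization} now gives $(i)$.

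\smallskip\noindent{\bf Claim 1.} Every component $V$ of the zero set of $F_i$ satisfies $\gamma(V)\ge d_i-1$.

Write $G_i=\sum_{\nu\in S}c_\nu y^\nu$ with all $c_\nu\ne0$. Let $H$ be the product of the partial sums $\sum_{\nu\in S'}c_\nu y^\nu$ over the nonempty sets $S'\subset S$ whose affine span has dimension less than $d_i$. Suppose that $\gamma(V)\le d_i-2$, and let $z\in V$ be as in Proposition \ref{prop: Gauss}. Since $p-1-\gamma(V)>p-d_i$, there is a direction $v$, not orthogonal to $L_i$, such that
\[
\sum_{\nu\in S}c_\nu\,e^{\nu\cdot z}\,e^{t\,\nu\cdot v}=F_i(z+tv)=0\qquad\text{for all small }t\,.
\]
Distinct exponentials are linearly independent, so the sum of $c_\nu e^{\nu\cdot z}$ over each level set of $\nu\mapsto\nu\cdot v$ is zero. The affine span of a level set has dimension less than $d_i$. Thus $H(e^{z_1},\ldots,e^{z_p})=0$ for all $z$ in a nonempty open subset of $V$. The exponential map is locally biholomorphic, so $H$ vanishes on an open piece of the irreducible hypersurface $\{G_i=0\}\subset(\CC^*)^p$. Hence $G_i$ divides $H$, and therefore one of the partial sums. This is impossible, since the Newton polytope of a product is the Minkowski sum of those of its factors. Claim 1 is proved.

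\smallskip
Let $d\ge2$, and let $F$ be the product of the $F_i$ with $d_i=d$. It has zeros, because no $G_i$ is a monomial. By Claim 1 and Proposition \ref{prop: curved}, $\al(P_r^F)\ge cr^d$ on a set with bounded gaps. Each remaining $P_r^{F_i}$ is a form in at most $d-1$ linear forms, so its apolar length is at most $\binom{r+d-1}{d-1}$. By Proposition \ref{prop: algebra}$(c)$,
\[
(b_r(X)+p)(r+1)\ge c\,r^d-C\,r^{d-1}
\]
on this set. Both lower bounds in $(ii)$ follow.
\end{proof}

\begin{example}
Let $X^0$ be uniform on $\{0,e_1,\ldots,e_d\}$, with $2\le d\le p$. Its generating function $(1+y_1+\cdots+y_d)/(d+1)$ is irreducible, so $m_k(X)$ has order $k^{d-1}$. For $d=p$, this distribution with $p+1$ atoms attains the universal upper bound of Proposition \ref{prop: algebra}$(b)$ up to a constant factor. For $d=2$, the growth is linear. Moreover $X$ follows no factor model, since three noncollinear points are not a sum of two sets with at least two elements each. So the rate in Theorem \ref{thm: gap}$(ii)$ is optimal for every $p\ge2$.
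\end{example}

Part $(a)$ of the next theorem shows that Theorem \ref{thm: gap} and Corollary \ref{cor: characterization} fail for $\alpha=2$. Part $(b)$ shows that Remark \ref{rmk: alpha>1} fails for $\alpha=1$. Part $(c)$ shows that the value $m=\infty$ is needed in Theorem \ref{thm: gap}$(i)$, and that no rate of growth can be guaranteed in that case.

\begin{theorem}\label{thm: sharpness}
Let $p=2$.
\begin{itemize}
\item[$(a)$] There is $X$ with tails of order $2$ such that $m_k(X)\le1$ for all $k$, but $X$ follows no factor model with finitely or infinitely many factors.
\item[$(b)$] There is $X$ with tails of order $1$ such that $b_r(X)\le1$ for all $r$, but $m_k(X)\to\infty$.
\item[$(c)$] For every nondecreasing function $\omega(k)\to\infty$, there is a bounded $X$ such that $m_k(X)\to\infty$ and $m_k(X)\le\omega(k)$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Let $\mu$ be the probability distribution on $\Z^2$ proportional to $2^{-|n|^2/2}$, and let $v=(1,1)$. The numbers
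\[
\mu(n+v)-\mu(n)+\mu(n-v)=\mu(n)\left(\frac{2^{n_1+n_2}+2^{-n_1-n_2}}2-1\right)
\]
are nonnegative and sum to one. They define a centered vector $X\in\Z^2$ with tails of order $2$ and
\begin{equation}\label{eq: theta}
M_X(u)=\vartheta(u_1)\,\vartheta(u_2)\,\bigl(2\cosh(u_1+u_2)-1\bigr)\,,
\end{equation}
where $\vartheta$ is the moment generating function of a marginal of $\mu$. Taking logarithms and using Proposition \ref{prop: algebra}$(a)$, we get $m_k(X)\le1$.

Suppose that $X$ follows a factor model. Merge the factors with proportional columns, and move those with columns on a coordinate axis into the noise. For each remaining $j$ write $X=\lambda_jY_j+X'$, with independent centered summands. On $\R^2$ we have $M_X(u)=M_{Y_j}(\lambda_j\cdot u)M_{X'}(u)$, and both factors are at least one by Jensen's inequality. So both are entire of order at most two. Fixing a value of $X'$ shows that $\lambda_jY_j$ takes values in a translate of $\Z^2$.

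By \eqref{eq: theta}, the zero set of $M_X$ consists of countably many lines with normals $e_1$, $e_2$ and $v$. If $\lambda_j$ is not proportional to $v$, then $M_{Y_j}$ has no zeros. By Hadamard's theorem $Y_j$ is Gaussian, and being discrete it is zero. Hence $X$ is distributed as $vY+\varepsilon$ with a single factor $Y$. Comparing the orders of vanishing along the lines with normal $v$, we see that $M_Y(t)$ and $2\cosh t-1$ have the same zeros. As $Y$ is centered, Hadamard's theorem gives $M_Y(t)=(2\cosh t-1)e^{at^2}$ with $a\in\R$. Since $Y$ takes values in a translate of $\Z$, we have $|M_Y(2\pi i)|=1$, so $a=0$. But then $|\E\,e^{i\pi Y}|=3$, which is absurd.

\smallskip
$(b)$ For $j\ge1$ let $\lambda_j=(1,j)$ and $\psi_j(t)=t^{2^j}\exp(-t^{2^{j+1}})$. The exponents occurring in the Taylor series of $\psi_j$ are the odd multiples of $2^j$. The function $\psi_j(iy)=\pm y^{2^j}\exp(-y^{2^{j+1}})$ is real and even on $\R$, and it decays rapidly in every horizontal strip. So it is the Fourier transform of a real signed measure, and shifting the contour shows that the density of this measure decays faster than every exponential. Let $\nu_j$ be the image of this measure under $x\mapsto x\lambda_j$.

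The norm $\|\nu\|=\int e^{|x_1|+|x_2|}\,d|\nu|$ is submultiplicative under convolution. Choose $c_j>0$ with $\sum_jc_j\|\nu_j\|\le\log2$, and put $\nu=\sum_jc_j\nu_j$. Then $\mu=\sum_{n\ge1}\nu^{*n}/n!$ has total mass zero and $\|\mu\|\le1$. The density $f(x)=\frac14e^{-|x_1|-|x_2|}$ satisfies $|f*\mu|\le\|\mu\|f$. Hence $f+f*\mu$ is an even probability density bounded by $2f$. The corresponding vector $X$ has tails of order $1$, and near the origin
\[
\log M_X(u)=\sum_jc_j\,\psi_j(\lambda_j\cdot u)-\log(1-u_1^2)-\log(1-u_2^2)\,.
\]
An integer $r$ is an odd multiple of at most one $2^j$, so $b_r(X)\le1$.

Given $N$, choose forms $f_1,\ldots,f_N$ of a common degree $q$ that vanish at $e_1,e_2$ and such that $(f_i(\lambda_l))_{i,l\le N}$ is the identity matrix. Let $r_l>q$ be an odd multiple of $2^l$. To a tuple $(\sT^{(r)})_r$ attach the $N\times N$ matrix with entries $(f_i(\partial)\sT^{(r_l)})(e_1)$, as in the constraints across orders of \cite[Theorem 1]{SD}. For a tuple \eqref{eq: parametrization}, each factor contributes a matrix of rank at most one and the noise contributes zero. For the cumulants of $X$, the matrix is diagonal and invertible. Thus $m_k(X)\ge N$ for $k\ge\max_lr_l$.

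\smallskip
$(c)$ Choose integers $2\le k_1<k_2<\cdots$ with $\omega(k_j)\ge j+2$, and let $\lambda_j=(1,j)$. Gauss--Hermite quadrature gives a nonconstant, finitely supported $Y_j$ whose first $k_j$ moments are those of a centered Gaussian. Rescale it so that $|\lambda_jY_j|\le2^{-j}$, take the $Y_j$ independent, and let $X=\sum_j\lambda_jY_j$. Up to order $k$, the sum of the terms with $k_j\ge k$ has the cumulants of a Gaussian vector, which needs at most two factors. Therefore $m_k(X)\le2+|\{j\mid k_j<k\}|\le\omega(k)$ for $k>k_1$. By Hadamard's theorem each $M_{Y_j}$ has a zero. So the zero set of $M_X=\prod_jM_{Y_j}(\lambda_j\cdot u)$ is a union of lines with infinitely many directions, and Claim 2 in the proof of Theorem \ref{thm: gap} gives $m_k(X)\to\infty$.
\end{proof}

Theorems \ref{thm: gap} and \ref{thm: lattice} suggest that a bounded vector with $m_k(X)=o(k^d)$ might be a sum of independent vectors, each lying in a subspace of dimension at most $d$. This is true for $d=1$, and we do not know the answer for $d=2$. It is false for $d=3$. Our example is a unitarily invariant random Hermitian $2\times2$ matrix of the type studied in \cite{FKK}, written in coordinates.

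\begin{example}
Let $U_1,U_2$ be uniform on $[-1,1]$ and let $\Theta$ be uniform on the unit sphere of $\R^3$, all independent. Put $T=U_1+U_2$ and $X=(T,(2-|T|)\Theta)\in\R^4$. Given $T$, the difference $U_1-U_2$ is uniform on $[|T|-2,2-|T|]$, and by Archimedes' theorem so is the projection of $(2-|T|)\Theta$ onto any unit vector. Hence
\[
M_X(t,u)=\frac{\sinh(t+s)}{t+s}\cdot\frac{\sinh(t-s)}{t-s}\,,\qquad s^2=u\cdot u\,.
\]
The components of the zero set are the cones $(t-i\pi n)^2=u\cdot u$, $n\in\Z\setminus\{0\}$. None of them is invariant under the translations along a line. So $X$ has no nonconstant independent summand lying in a hyperplane: such a summand would be bounded, and its moment generating function would have a nonempty zero set with this invariance. The cones have $\gamma=2$, so Propositions \ref{prop: curved} and \ref{prop: algebra}$(c)$ give $m_k(X)\ge ck^2$ for large $k$.

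For the upper bound, note that $\sC_X^{(r)}$ is a multiple of $(t+s)^r+(t-s)^r$. Let $\Box=\partial_t^2-\Delta_u$. We have $\Box(t\pm s)^r=\mp2r(t\pm s)^{r-1}/s$, which solves the wave equation, so $\Box^2\sC_X^{(r)}=0$. For a nonzero quartic $f$, the operator $f(\partial)$ maps $\Sym^r(\CC^4)$ onto $\Sym^{r-4}(\CC^4)$. So its kernel varies continuously with $f$, and it has dimension $2k^2+2$ for $r=k$. If $f$ is squarefree, choose $2k^2+2$ points of $\{f=0\}$ such that every form of degree $k$ vanishing on them is a multiple of $f$. The same then holds in each degree $r\le k$, so by duality the $r$th powers of these points span the kernel of $f(\partial)$. Letting $f(\partial)$ tend to $\Box^2$ and using Proposition \ref{prop: algebra}$(a)$, we conclude that $m_k(X)\le2k^2+2$.
\end{example}

\end{document}
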